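# A Short Proof that Signomial Column Generation Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim and Jeong showed that the column generation problem (CGP) of sparse signomial classification and regression is NP-hard. We give a shorter proof, in which the objective function of CGP is exactly the cut function of a graph. The proof needs no penalty term and no error estimate, and its verification consists of the equalities $2+2-4=0$ and $4+1-4=1$. It gives strong NP-hardness for the same binary exponent vectors as the original proof, with all data coordinates in $\{1/2,1,2\}$. The regression case, in which the two data sets coincide, follows at once.

## 1 Introduction

A *signomial* is a linear combination of terms $\prod_j x_j^{d_j}$ with positive variables and real exponents. Lee, Kim and Jeong [6] fit sparse signomials to data by linear programming. Their programs may have exponentially many columns, so terms are added one at a time by solving a *column generation problem* (CGP). Their main theorem states that CGP is NP-hard [6, Theorem 1]. They extend it to the special case that arises in regression [6, Theorem 2].

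The argument in the report [6] is the only proof of this theorem known to us. It starts from the maximum independent set problem on $n$ nodes. Because data must be positive, it uses the coordinates $1/n^3$ and $1/n^6$ in place of zeros, and it penalizes edges with weight $n$. One then has to bound the resulting errors, show that the penalty enforces independence, and recover the independence number by rounding.

Several related ideas are well known. Cuts and independent sets have classical formulations as quadratic functions of binary variables [1]. Counting a cut by summing an even convex function of differences along edges is also standard; Hendrickx and Olshevsky [4], for example, use $|t|^p$ in their work on matrix norms. Chassein and Goerigk [2] proved that robust geometric programming, which involves the worst case of a sum of exponentials, is co-NP-hard. Zheng, Sakos and Varvitsiotis [7] transfer hardness from polynomials to signomials by the approximate substitution $t\approx(e^{ht}-1)/h$.

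The aim of this paper is to remove the approximation from the proof in [6]. We do so by applying the standard cut encoding to the function $2^t+2^{-t}$, which CGP represents with just two data points.

Section 2 defines the problem and explains the idea. Section 3 contains the proof, followed by some supplements on which it does not depend. Section 4 discusses the scope of the results.

## 2 An Overview of the Reduction

In this section, we state the two problems involved and describe how they are connected.

### 2.1 The Column Generation Problem

For a positive vector $\mathbf{x}\in\mathbb{R}^n_{++}$ and $\mathbf{d}\in\mathbb{R}^n$, write $g_{\mathbf{d}}(\mathbf{x})=\prod_{j=1}^n x_j^{d_j}$. An instance consists of finite sets $S_1,S_2\subset\mathbb{R}^n_{++}$, nonnegative weights $a_1$ on $S_1$ and $a_2$ on $S_2$, and parameters $d_{min}$, $d_{max}$, $T>0$ and $L>0$. All input numbers are rational. The problem is

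$$
\begin{aligned}
\text{(CGP)}\quad \text{maximize}\quad & z(\mathbf{d})=\sum_{\mathbf{x}\in S_1}a_1(\mathbf{x})g_{\mathbf{d}}(\mathbf{x})-\sum_{\mathbf{x}\in S_2}a_2(\mathbf{x})g_{\mathbf{d}}(\mathbf{x})\\
\text{subject to}\quad & d_{min}\le d_j\le d_{max},\quad Td_j\in\mathbb{Z},\quad j=1,\dots,n,\\
& \sum_{j=1}^n|d_j|\le L.
\end{aligned}
$$

As in [6], we use the parameters

$$
d_{min}=0,\qquad d_{max}=1,\qquad T=1,\qquad L=n, \tag{1}
$$

for which the feasible set is $\{0,1\}^n$.

### 2.2 The Maximum Cut Problem

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. For $\mathbf{d}\in\{0,1\}^n$, let $\operatorname{cut}(\mathbf{d})$ be the number of edges $\{i,j\}$ with $d_i\ne d_j$. The only outside result needed for our two theorems is the following.

> Given $G$ and a positive integer $K$, it is NP-complete to decide whether $\operatorname{cut}(\mathbf{d})\ge K$ for some $\mathbf{d}\in\{0,1\}^n$.

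This is due to Garey, Johnson and Stockmeyer [3]. The weighted version is on Karp's list [5].

### 2.3 Motivation

Every binary vector describes a cut, so there is no constraint to enforce by a penalty. Moreover, $d_i-d_j$ is $\pm1$ on a cut edge and $0$ on any other edge. The even function $2^t+2^{-t}$ therefore takes one value on all cut edges and another on all remaining edges. No data coordinate has to be close to zero.

## 3 The Complexity of CGP

In this section, we prove both hardness theorems of [6]. We then record three supplementary facts.

### 3.1 Hardness for Classification

**Theorem 1** *CGP is strongly NP-hard, even with the parameters (1), with all data coordinates in $\{1/2,1,2\}$, and with $|S_2|=1$.*

**Proof** Let $G$ be given. For $i\ne j$, let $\mathbf{x}^{ij}$ have the entry $2$ in position $i$, the entry $1/2$ in position $j$, and $1$ elsewhere, so that $g_{\mathbf{d}}(\mathbf{x}^{ij})=2^{d_i-d_j}$. For each edge $\{i,j\}$, put $\mathbf{x}^{ij}$ and $\mathbf{x}^{ji}$ in $S_1$, each with weight $2$. Let $S_2$ consist of the all-ones vector, with weight $4|E|$. Then

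$$
z(\mathbf{d})=\sum_{\{i,j\}\in E}\left(2\cdot2^{d_i-d_j}+2\cdot2^{d_j-d_i}-4\right). \tag{2}
$$

For binary $\mathbf{d}$, a summand is $2+2-4=0$ if $d_i=d_j$, and $4+1-4=1$ otherwise. Thus $z(\mathbf{d})=\operatorname{cut}(\mathbf{d})$, and this instance is the maximum cut problem on $G$. It can be written down in polynomial time, even with all numbers in unary. QED.

### 3.2 Hardness for Regression

In regression, the two sums in $z$ run over the same points. We reach this case by padding with zero weights, as is done in [6].

**Theorem 2** *CGP is strongly NP-hard, even with the parameters (1), with all data coordinates in $\{1/2,1,2\}$, and with $S_1=S_2$.*

**Proof** In the instance above, replace both sets by their union, and give weight zero to each point in the set to which it is newly added. The function $z$ does not change. QED.

### 3.3 Further Observations

The algorithms of [6] use CGP to test whether $|z(\mathbf{d})|\le1$ for all feasible $\mathbf{d}$. Their weights are dual variables, and the free constant term of the fitted signomial forces the two total weights to be equal. Our instance has this property too.

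**Proposition 1** *With the parameters (1), it is NP-hard to decide whether some feasible $\mathbf{d}$ has $|z(\mathbf{d})|>1$, even if $S_1$ and $S_2$ have equal total weight.*

**Proof** Both total weights in the proof of Theorem 1 are $4|E|$. Divide every weight by $K-1/2$. The objective becomes $\operatorname{cut}(\mathbf{d})/(K-1/2)$. This is nonnegative, and it exceeds $1$ exactly when $\operatorname{cut}(\mathbf{d})\ge K$. QED.

The same data also handle fractional and negative exponents, provided that the bound $L$ is redundant. They apply as well to the continuous relaxation, obtained by dropping $Td_j\in\mathbb{Z}$, which is solved heuristically in [6].

**Proposition 2** *Fix integers $d_{min}<d_{max}$ and $T\ge1$, and let $L=n\max\{|d_{min}|,|d_{max}|\}$. Then computing the optimal value is strongly NP-hard, both for CGP and for its continuous relaxation.*

**Proof** The feasible set of the relaxation is the box $[d_{min},d_{max}]^n$. The function (2) is convex, so it attains its maximum over the box at a vertex. Every vertex is feasible for CGP. At a vertex, (2) equals $c$ times the number of edges with $d_i\ne d_j$, where $c=2(2^h+2^{-h}-2)$ and $h=d_{max}-d_{min}$. Hence both optimal values are the maximum cut size multiplied by the positive rational constant $c$. QED.

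Finally, the reduction in [6] shows that the optimal value of CGP can be made to lie within one of the independence number $\alpha(G)$. This connection can also be obtained without error estimates. We use the classical quadratic formula for $\alpha(G)$ (see [1]) and the substitution $t=2^t-1$. The substitution resembles that of [7], and it is exact on $\{0,1\}$.

**Proposition 3** *From a simple graph $G$, one can construct in polynomial time an instance of CGP with the parameters (1), data coordinates in $\{1,2\}$, and optimal value exactly $\alpha(G)$.*

**Proof** Consider

$$
\begin{aligned}
z(\mathbf{d})&=\sum_{i\in V}(2^{d_i}-1)-\sum_{\{i,j\}\in E}(2^{d_i}-1)(2^{d_j}-1)\\
&=\sum_{i\in V}(1+\deg i)\,2^{d_i}-\sum_{\{i,j\}\in E}2^{d_i+d_j}-(n+|E|).
\end{aligned}
$$

The second line is a CGP objective whose data points have at most two entries equal to $2$ and all others equal to $1$. By the first line, its value at the incidence vector of $U\subseteq V$ is $|U|-e(U)$, where $e(U)$ counts the edges inside $U$. Deleting one end of each such edge leaves an independent set, so $|U|-e(U)\le\alpha(G)$. Equality holds when $U$ is a maximum independent set. QED.

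## 4 Concluding Remarks

The maximum cut problem is a special case of CGP, with the same feasible points and the same objective values. The single identity (2) replaces the small coordinates, the penalty argument and the rounding step of the original proof.

As in [6], the hard instances have $L$ growing with $n$. If $L$ and $T$ are both fixed, as they are in the experiments of [6], there are only polynomially many feasible exponent vectors. Indeed, $T\mathbf{d}$ is then a sum of $\lfloor LT\rfloor$ vectors, each zero or a signed unit vector, which leaves at most $(2n+1)^{\lfloor LT\rfloor}$ possibilities. Our results concern CGP, its relaxation and the associated optimality test. We make no separate claim about the complexity of the master linear programs.
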